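# Learning Every Task's Option Values Without Knowing the Task Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup (1999) showed that an agent facing a stream of unidentified tasks can learn the optimal option values of each one by scaling its learning rates with its beliefs. Their theorem needs tasks drawn from a known distribution, and every state-action pair tried infinitely often in every task.

We remove the first requirement and replace the second by a sharp one. We consider finite discounted tasks, and assume that the agent knows the likelihood ratios between tasks of each transition it observes. The tasks may be chosen by an adversary. Our algorithm converges with probability 1 for every task whose possible transitions are all seen infinitely often, no matter which tasks produce them. When rewards are noisy, no algorithm can guarantee convergence with less.

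For the planning version of the algorithm we also bound the error at all times, under arbitrary behavior. In the worst case this bound is optimal up to logarithmic factors.

## 1 Introduction

Transfer in reinforcement learning means that experience in one task improves what the agent knows about another. Perkins and Precup (1999) studied transfer when the agent is never told which task it is solving. Their Separate Value Functions algorithm (SVF) keeps one table per task and multiplies each learning rate by the posterior probability of that task. They proved that the tables converge to the optimal option values if every state-action pair is experienced infinitely often in each task.

That guarantee depends on the true task distribution, and a wrong prior biases the updates. It also promises nothing from transfer, since each task must supply enough experience to be learned by itself. Perkins and Precup name guarantees under less prior knowledge as a goal for further work.

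Later work has mostly changed what the agent is told. Methods that reweight or correct transferred samples assume that the task behind each sample is known (e.g. Tirinzoni et al., 2018; Chen et al., 2026; Luo, Gan & Cong, 2026). Work on latent Markov decision processes (MDPs) hides the task and needs no likelihoods. However, it either assumes mixing, separation and long trajectories (Kausik, Tan & Tewari, 2023), or seeks one policy for the whole mixture (Kwon et al., 2024). Those results are not comparable with ours.

We give the agent only the likelihood ratios that the belief update of SVF consumes. No task distribution need exist. We obtain an exact condition for convergence, which can hold for a task that never occurs, together with upper and lower bounds on learning speed.

The weights we use are not new. They are the balance heuristic of Veach and Guibas (1995) with proportions fitted by maximum likelihood, essentially the estimator of Tan (2004), which builds on Kong et al. (2003). Tan's analysis is asymptotic and concerns independent samples in fixed proportions. Karampatziakis, Langford and Mineiro (2020) use related weights for bandits with known logging probabilities. The closest finite-sample work is by Ma et al. (2022), who found the minimax error of evaluating a bandit policy from independent data, and the cost of not knowing the behavior policy. Our contribution is the analysis when the sources are hidden, overlapping, adaptively chosen and sampled at arbitrarily different rates.

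Section 2 defines the problem. Section 3 gives the algorithm and the convergence theorem. Section 4 bounds the error, and section 5 proves lower bounds.

## 2 Problem Definition

There are $n$ tasks $T_1,\dots,T_n$ on finite sets of states $\mathcal S$ and actions $\mathcal A$. The discount factor is $\gamma<1$, and $H=1/(1-\gamma)$.

Action $a$ in state $s$ of task $T_j$ produces an *outcome* $y$ from a finite set $\mathcal Y$, with probability $p_j(y\mid s,a)$. The outcome determines the next state $s'$. It may contain other observations, such as a discrete task-dependent reward. A reward $r\in[-1,1]$ is then drawn, independently of the past, from a law that depends only on the *transition* $(s,a,y)$. If $s$ is absorbing in $T_j$ we put $p_j(\cdot\mid s,a)=0$.

At each step some task is active, and the current state is not absorbing in that task. Tasks, actions and restart states may be chosen by any rules that depend on the past. We require only that, given the past and these choices, the outcome follows the law of the active task. Drawing one task per episode from a distribution $P_{\mathcal T}$ is a special case.

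The agent does not see the active task. With each transition it receives the numbers
$$L_j(y)=\kappa(s,a,y)\,p_j(y\mid s,a),\qquad j=1,\dots,n,$$
where $\kappa(s,a,y)>0$ is unknown.

We usually fix a pair $(s,a)$ and drop it from the notation. It has been visited $N$ times so far, $N_j$ of them in task $T_j$. Visit $t$ had task $j_t$, outcome $y_t$ and reward $r_t$. Let $M(y)$ be the number of visits with outcome $y$, and let
$$\Lambda=\sum_j N_jp_j .$$
The agent knows $M$ but not $\Lambda$. For vectors on $\mathcal Y$ we write $\langle u,v\rangle=\sum_y u(y)v(y)$ and $\|u\|_1=\sum_y|u(y)|$. An unmarked norm is the max norm.

### 2.1 Examples

Consider one-step episodes with reward $y\in\{0,1\}$, where $p_1(1)=3/4$ and $p_2(1)=1/4$. Suppose SVF assumes a uniform prior, but $T_1$ has probability $0.9$. Its expected update for $T_1$ is proportional to $0.7\cdot\frac34(1-Q_1)-0.3\cdot\frac14Q_1$. This vanishes at $7/8$, while the correct value is $3/4$.

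Next, suppose the first transition reveals the task, and a later pair is tried only in $T_2$. SVF never updates that pair for $T_1$, even if the two tasks agree there. The algorithm below succeeds in both examples.

Some prior knowledge is unavoidable. Without the ratios, two equally likely one-step tasks with sure rewards $+1$ and $-1$ produce the same data as two tasks that both toss a fair coin.

## 3 Algorithms

Let $\mathcal O$ be a finite set of options. Option $o$ has a policy $\pi_o(s,a)$ and a termination probability $\beta_o(s)$. A nonempty set $\mathcal O_s$ of options can be initiated in $s$. For a table $Q$, put
$$U_Q(s,o)=(1-\beta_o(s))Q(s,o)+\beta_o(s)\max_{o'\in\mathcal O_s}Q(s,o').$$
Let $P_i$ denote expectation over $(y,r)$ at the pair $(s,a)$ in task $T_i$, with $P_i=0$ at absorbing states. The optimal option-value function $Q_i^*$ is the fixed point of the $\gamma$-contraction
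$$(F_iQ)(s,o)=\sum_a\pi_o(s,a)\,P_i\big[r+\gamma U_Q(s',o)\big]\tag{1}$$
(Sutton, Precup & Singh, 1999). In particular $\|Q_i^*\|\le H$.

The *Pooled Value Functions* algorithm (PVF) replaces beliefs by a fit made separately at each pair. It solves the concave problem
$$\hat c\in\arg\max_{c\ge0}\ \sum_{t=1}^N\log\sum_jc_jL_j(y_t)-\sum_jc_j.\tag{2}$$
Put $\hat\Lambda=\sum_j\hat c_jp_j$. The weight of an observed outcome for task $T_i$ is
$$W_i(y)=\frac{L_i(y)}{\sum_j\hat c_jL_j(y)}=\frac{p_i(y)}{\hat\Lambda(y)}.$$
The first-order conditions of (2), familiar from mixture estimation (Lindsay, 1983), say that
$$\sum_tW_j(y_t)\le1\ \text{ for all }j,\quad\text{with equality if }\hat c_j>0.\tag{3}$$
Thus $\hat c_j=0$ when $p_j=0$. Multiplying (3) by $\hat c_j$ and summing gives $\|\hat\Lambda\|_1=N$.

Let $\hat P_i$ be the average over the visits $(y_t,r_t)$ with weights proportional to $W_i(y_t)$, and let $\hat p_i(y)$ be the probability it gives to $y$. If there is no positive weight, set $\hat P_i=0$. PVF has two versions.

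The *planning* version returns the fixed point $\hat Q_i$ of $\hat F_i$, which is (1) with $\hat P_i$ in place of $P_i$. Since $\hat F_i$ is also a $\gamma$-contraction,
$$\|\hat Q_i-Q_i^*\|\le H\,\|\hat F_iQ_i^*-Q_i^*\|.\tag{4}$$

The *incremental* version makes sample backups, as SVF does. It keeps tables $q_i(s,a,o)$, initially zero, and returns $Q_i(s,o)=\sum_a\pi_o(s,a)q_i(s,a,o)$. For each $(i,s,a)$, updates are grouped into rounds $k=1,2,\dots$. When an outcome with $L_i(y)>0$ occurs for the first time in round $k$, we set, for every $o$,
$$q_i(s,a,o)\leftarrow q_i(s,a,o)+\frac{\hat p_i(y)}{k}\big(r+\gamma U_{Q_i}(s',o)-q_i(s,a,o)\big).$$
The round ends after this update if it now contains every outcome with $L_i>0$ seen so far at the pair.

A pair $(s,a)$ is *relevant* to $T_i$ if $s$ is not absorbing in $T_i$ and some option can choose $a$ in $s$. A run *covers* $T_i$ if, at each relevant pair, every outcome with $p_i(y\mid s,a)>0$ occurs infinitely often.

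**Theorem 1.** *In the model of section 2, with probability 1, both versions of PVF converge to $Q_i^*$ for every task $T_i$ that the run covers.*

**Proof:** The main idea is to show that $\hat\Lambda$ tracks the counts on every outcome that keeps occurring. The counts can grow at very different rates, so we apply (3) only to the tasks that can produce a badly tracked outcome.

Fix a pair. We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15). It states that, almost surely, $M(y)$ stays bounded if its sum of conditional probabilities $\Lambda(y)$ does, and $M(y)/\Lambda(y)\to1$ otherwise. Let $Y_\infty$ be the set of outcomes of the second kind.

Put $\rho(y)=M(y)/\hat\Lambda(y)$, with $\rho(y)=0$ when $M(y)=0$. Then (3) gives $\langle p_j,\rho-1\rangle\le0$, with equality if $\hat c_j>0$. In particular $\rho$ is bounded. We claim that $\rho\to1$ on $Y_\infty$.

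If not, choose a sequence of times along which $\rho\to\rho_\infty$ and the set $Y_1=\{y\in Y_\infty:\rho_\infty(y)\ne1\}$ is nonempty. Let $J$ be the set of tasks giving positive probability to some outcome in $Y_1$, and let $\sigma=\sum_{y\in Y_1}\hat\Lambda(y)$.

Since $\rho$ is bounded, $\sigma\to\infty$, and both $\Lambda$ and $\hat\Lambda$ are $O(\sigma)$ on $Y_1$. Hence $N_j$ and $\hat c_j$ are $O(\sigma)$ for $j\in J$. Put
$$G_1=\sum_{j\in J}N_jp_j,\qquad G_2=\sum_{j\in J}\hat c_jp_j .$$
By (3), $\langle G_1-G_2,\rho-1\rangle\le0$. We split this sum into three parts.

- On $Y_1$ we have $G_1-G_2=\Lambda-\hat\Lambda=\hat\Lambda\,(\rho_\infty-1+o(1))$. These outcomes contribute at least $(\eta+o(1))\sigma$, where $\eta=\min_{Y_1}(\rho_\infty-1)^2>0$.
- On $Y_\infty\setminus Y_1$ we have $G_1-G_2=O(\sigma)$ and $\rho\to1$. These contribute $o(\sigma)$.
- Outside $Y_\infty$, each term is at least $-G_1-G_2\rho\ge-\Lambda-M$, which is bounded.

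The total is eventually positive, a contradiction. This proves the claim.

Now let $T_i$ be covered. At each relevant pair, $MW_i=p_i\rho\to p_i$, so $\hat p_i\to p_i$. The average reward of each outcome in the support of $p_i$ converges to its mean $\bar r(y)$ by the strong law. By (4), the planning version converges.

For the incremental version we separate noise from contraction, as in Tsitsiklis (1994). Fix a relevant entry $(s,a,o)$ and let $q^*=P_i[r+\gamma U_{Q_i^*}(s',o)]$. Let $Z$ start at zero and follow
$$Z\leftarrow(1-\alpha)Z+\alpha\big(r+\gamma U_{Q_i^*}(s',o)-q^*\big),$$
with the same steps $\alpha=\hat p_i(y)/k$ as the entry. Then $|Z|\le2H$.

There are infinitely many rounds. Each late round uses every outcome in the support of $p_i$ exactly once, with $\alpha=(p_i(y)+o(1))/k$. So $\sum\alpha=\infty$, and the value $Z_k$ at the start of round $k$ satisfies
$$Z_{k+1}=(1-1/k)Z_k+o(1/k)+\xi_k,\qquad \xi_k=\sum_{\text{round }k}\alpha\,(r-\bar r(y)).$$
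Each step size is determined before its reward is drawn, and $\sum\alpha^2\le|\mathcal Y|\sum k^{-2}$. Hence $\sum\xi_k$ converges almost surely, by martingale convergence. Summing the recursion gives $kZ_{k+1}=o(k)+\sum_{l\le k}l\,\xi_l$, so $Z_k\to0$ by Kronecker's lemma. Within a round $Z$ moves by $O(1/k)$, so $Z\to0$.

The tables are bounded by $H$. Let $\Delta$ be the limit superior of the largest error $|q_i-q^*|$ over relevant entries. Each update averages $q_i-q^*-Z$ with the number $\gamma(U_{Q_i}-U_{Q_i^*})(s',o)$, whose absolute value is at most $\gamma\Delta+o(1)$. Since $\sum\alpha=\infty$ and $Z\to0$, we get $\Delta\le\gamma\Delta$. So $\Delta=0$. q.e.d.

If every pair is experienced infinitely often in $T_i$, then $\Lambda\ge N_ip_i$ and Lévy's lemma show that $T_i$ is covered. Theorem 1 therefore reaches the conclusion of Perkins and Precup under weaker hypotheses. With noisy rewards, coverage cannot be weakened further.

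**Theorem 2.** *Fix a rule for choosing tasks and any agent, even one told all the $p_j$ and the active task. Let $(s,a)$ be relevant to $T_i$, let $p_i(y\mid s,a)>0$, and suppose the reward law $\nu$ of this transition is not a point mass. Suppose that, with positive probability, the transition occurs finitely often and the agent's estimates converge to $Q_i^*$. Then, after $\nu$ is replaced by $\nu'(dr)\propto e^r\nu(dr)$, the estimates converge to a wrong limit with positive probability.*

**Proof:** Draw the rewards of this transition in advance. For some $k$, there is positive probability that exactly $k$ of them are used and the estimates tend to $Q_i^*$. This event depends only on the first $k$ rewards and on independent randomness. Since $\nu$ and $\nu'$ are equivalent, it also has positive probability under $\nu'$.

The mean of $\nu'$ is larger. So the new operator satisfies $F_i'Q_i^*\ge Q_i^*$, strictly at some entry $(s,o)$. By monotonicity, its fixed point differs from $Q_i^*$. q.e.d.

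## 4 Learning Speed

### 4.1 Performance Measures

We use two measures of how well the pooled experience at a relevant pair serves $T_i$:
$$\omega_i(D)=\max\big\{\langle p_i,h\rangle:0\le h\le1,\ \langle\Lambda,h^2\rangle\le D\big\},\qquad K_i=\min_{y:\,p_i(y)>0}\frac{\Lambda(y)}{p_i(y)}.$$
The first measures how far the mean reward of $T_i$ can be moved by a change that is hard to detect. For $D=1$ it is, up to constants, the dual form of the minimax error of Ma et al. (2022). The second is an effective number of visits, and $N_i\le K_i\le N$. Cauchy–Schwarz and rescaling of $h$ give
$$\omega_i(D)\le\sqrt{D/K_i},\qquad\omega_i(bD)\le\sqrt b\,\omega_i(D)\quad(b\ge1).\tag{5}$$

Let $d$ be the dimension of the span of $p_1,\dots,p_n$ at the pair. It equals 1 wherever the tasks agree. For $\delta\in(0,1)$, set
$$D=13\,d\log\big(n(N+1)\big)+2\log\big(8|\mathcal S||\mathcal A||\mathcal O|/\delta\big).$$

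**Theorem 3.** *In the model of section 2, with probability at least $1-\delta$, the planning version satisfies the following at all times and for all $i$. Maxima are over the pairs relevant to $T_i$, and $c,C>0$ are absolute constants.*

*(a) $\|\hat Q_i-Q_i^*\|\le84\,H^2\max\omega_i(D)$.*

*(b) If $\varepsilon=\max D/K_i$ is at most $c/H^2$, then $\|\hat Q_i-Q_i^*\|\le C\sqrt{H^3\varepsilon}$.*

The algorithm does not use $\delta$ or $d$, and it does not clip its weights. For one task, (b) has the minimax order found by Azar, Munos and Kappen (2013), up to logarithms.

### 4.2 Concentration

Fix a pair and a count $N\ge1$. Let $\mathcal N$ consist of the combinations of at most $d$ nonzero vectors $p_j$ with coefficients in $\{0,\dots,N\}$. With $R=n(N+1)$, we have $|\mathcal N|\le R^d$.

By Carathéodory's theorem, each of $\Lambda$ and $\hat\Lambda$ is a nonnegative combination of at most $d$ nonzero vectors $p_j$, with coefficients summing to $N$. Rounding these up gives $\Lambda^+,\Gamma\in\mathcal N$, respectively. Both $\Lambda^+-\Lambda$ and $\Gamma-\hat\Lambda$ are nonnegative combinations of the $p_j$ with coefficient sum at most $d$.

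For a task $T_i$ to which the pair is relevant, we drop the index $i$ and put
$$f_o=r+\gamma U_{Q^*}(s',o),\qquad g_o=\frac{f_o-Pf_o}{2H},\qquad\Phi=\{1,\,g_o,\,g_o^2:o\in\mathcal O\}.$$
Every $\phi\in\Phi$ has $|\phi|\le1$. A bar denotes conditional expectation given $y$. Let $\mathcal G=\{1/N,2/N,\dots,1\}$. Any number in $[1/N,1]$ rounds up to a point of $\mathcal G$ at most twice as large.

**Lemma.** *With probability at least $1-\delta$, for every pair and every count $N\ge1$ that it reaches:*

*(i) $\sum_y(\sqrt\Gamma-\sqrt\Lambda)^2\le D$.*

*(ii) $\sum_t\log(\Gamma/\Lambda^+)(y_t)\le D-d$.*

*(iii) For every such task, $\tau,\lambda\in\mathcal G$ and $\phi\in\Phi$, let $h=\min\{1,p/(\tau\Gamma)\}$, with $h=0$ where $p=0$. Then*
$$\Big|\tau\sum_th(y_t)\phi(y_t,r_t)-\big\langle\min(p,\tau\Gamma),\bar\phi\big\rangle\Big|\le3\lambda\big\langle p,h\,\overline{\phi^2}\big\rangle+\frac{5\tau D}{\lambda}.$$

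**Proof:** Put $x=5d\log R+\log(8|\mathcal S||\mathcal A||\mathcal O|/\delta)$, so that $2x+2d\le D$.

For a fixed $\psi\ge0$, the product of the factors $\psi(y_t)\exp(1-\langle p_{j_t},\psi\rangle)$ is a nonnegative supermartingale, because $ue^{1-u}\le1$. By the maximal inequality, except with probability $e^{-x}$,
$$\sum_t\log\psi(y_t)\le\langle\Lambda,\psi\rangle-N+x.\tag{6}$$
Similarly, $e^u\le1+u+u^2$ for $|u|\le1$. So for fixed $h,\phi,\lambda$, except with probability $2e^{-x}$,
$$\Big|\sum_th\phi-\langle\Lambda,h\bar\phi\rangle\Big|\le\lambda\langle\Lambda,h^2\overline{\phi^2}\rangle+x/\lambda.\tag{7}$$

Apply (6) to all ratios of two members of $\mathcal N$ and to their square roots, setting a ratio to zero where its denominator vanishes. Apply (7) to all choices of $\Gamma\in\mathcal N$, task, $\tau$, $\lambda$ and $\phi$. The failure probability is at most
$$\big(2R^{2d}+6|\mathcal O|R^{d+2}\big)e^{-x}\le\frac{\delta}{|\mathcal S||\mathcal A|(N+1)^2}.$$
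Its sum over pairs and counts is below $\delta$.

For (i) we adapt the standard Hellinger argument for maximum likelihood (van de Geer, 2000). The vector $\hat\Lambda$ maximizes $\ell(v)=\sum_t\log v(y_t)-\|v\|_1$ over the cone of the $p_j$. Hence $\ell(\Gamma)\ge\ell(\hat\Lambda)-d\ge\ell(\Lambda^+)-d$, and
$$\sum_t\log(\Gamma/\Lambda^+)(y_t)\ge\|\Gamma\|_1-N-2d.$$
Take $\psi=\sqrt{\Gamma/\Lambda^+}$ in (6), and note that $\langle\Lambda,\psi\rangle\le\sum_y\sqrt{\Lambda\Gamma}$. This gives $\sum_y(\sqrt\Gamma-\sqrt\Lambda)^2\le2x+2d\le D$.

For (ii), take $\psi=\Gamma/\Lambda^+$. The right side of (6) is then at most $d+x\le D-d$.

For (iii), let $V=\langle\Gamma,h^2\overline{\phi^2}\rangle$ and $\zeta=|\sqrt\Lambda-\sqrt\Gamma|$. We have $\Lambda\le2\Gamma+2\zeta^2$ and $|\Lambda-\Gamma|\le2\sqrt\Gamma\,\zeta+\zeta^2$. With (i), these give
$$\langle\Lambda,h^2\overline{\phi^2}\rangle\le2V+2D,\qquad|\langle\Lambda-\Gamma,h\bar\phi\rangle|\le\lambda V+D/\lambda+D.\tag{8}$$
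By (7), $|\sum_th\phi-\langle\Gamma,h\bar\phi\rangle|\le3\lambda V+5D/\lambda$. Multiply by $\tau$ and use $\tau\Gamma h=\min(p,\tau\Gamma)\le p$. q.e.d.

### 4.3 The General Bound

**Proof of Theorem 3(a):** The main idea is that the actual weights dominate clipped weights, and (3) limits how much mass they can add.

Work on the event of the lemma and fix a relevant pair. Put $\omega=\omega_i(D)$ and $e_o=|\hat Pf_o-Pf_o|$. By (4), it suffices to show that $e_o\le84H\omega$.

If $D\ge N$, then $\omega=1$ and this is immediate. Otherwise a constant $h$ shows that $\omega\ge\sqrt{D/N}$. So we can choose $\tau\in\mathcal G$ with $\omega/D\le\tau\le2\omega/D$.

Let $h$ be as in the lemma, and put $u=\langle p,h\rangle/\omega$. By (8) with $\phi=1$,
$$\langle\Lambda,h^2\rangle\le2\langle p,h\rangle/\tau+2D\le(2u+2)D.$$
Now (5) gives $u\le\sqrt{2u+2}$, so $u\le1+\sqrt3$.

Put $w=\tau h$. Since $(p-\tau\Gamma)_+\le ph$, part (iii) with $\lambda=1$ gives
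$$\Big|\sum_tw\phi-P\phi\Big|\le4\langle p,h\rangle+5\tau D\le21\omega\qquad(\phi\in\Phi).$$
On observed outcomes, $w\le p/\Gamma\le W$. If all the weights $W(y_t)$ vanish, then $\phi=1$ gives $1\le21\omega$, and $e_o\le H$ suffices.

Otherwise, by (3), normalization can only increase the weights. So $\hat P$ is obtained from the weights $w(y_t)$ by adding nonnegative weights of total $1-\sum_tw\le21\omega$. As $Pg_o=0$, we get $|\hat Pg_o|\le42\omega$. Finally, $e_o=2H|\hat Pg_o|$. q.e.d.

### 4.4 Well-Covered Tasks

**Proof of Theorem 3(b):** We first bound $e_o$ by a variance, and then sum the variances along trajectories. Below, $C$ denotes absolute constants and $c$ is taken small enough.

Fix a relevant pair and choose $\tau\in\mathcal G$ with $4/K\le\tau\le8/K$. Let $w=\tau h$ and $Y_0=\{y:p>\tau\Gamma\}$. On $Y_0$ we have $\Lambda\ge Kp>4\Gamma$, so $\Lambda\le4(\sqrt\Lambda-\sqrt\Gamma)^2$. By (i), $p(Y_0)\le4\varepsilon$.

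Next we bound the weight removed by clipping. Outside $Y_0$,
$$W-w=w\,(\Gamma-\hat\Lambda)/\hat\Lambda .$$
By (3), these visits contribute at most $\tau d\le8\varepsilon$.

For the other visits put $u_t=(\Lambda^+/\hat\Lambda)(y_t)$. By (3), $\sum_t(u_t-1)\le d$. By (ii), $-\sum_t\log u_t\le D-d$. Therefore
$$\sum_t(u_t-1-\log u_t)\le D.$$
Every term is nonnegative. When $y_t\in Y_0$ we have $u_t\ge4$, so the term is at least $u_t/3$. Since $W(y_t)\le u_t/K$, these visits contribute at most $3\varepsilon$.

Combining these estimates with (iii), and rounding $\lambda$ up to the grid,
$$\Big|\sum_tW\phi-P\phi\Big|\le6\lambda P(\phi^2)+55\varepsilon/\lambda\qquad(0<\lambda\le1).$$
For $\lambda<1/N$ this is trivial, because $\varepsilon N\ge1$. We use it three times.

- With $\phi=1$ and $\lambda=\sqrt\varepsilon$, it gives $\sum_tW\ge1/2$.
- With $\phi=g_o^2$ and $\lambda=1/12$, it gives $P(g_o^2)\le2\hat P(g_o^2)+C\varepsilon$.
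- With $\phi=g_o$ and the best $\lambda$, it then gives $|\hat Pg_o|\le C\big(\sqrt{\varepsilon\hat P(g_o^2)}+\varepsilon\big)$.

Write $\hat P(g_o^2)=\mathrm{Var}_{\hat P}(g_o)+(\hat Pg_o)^2$ and absorb the second term on the left. We obtain
$$e_o\le C\Big(\sqrt{\varepsilon\,\mathrm{Var}_{\hat P}(f_o)}+\varepsilon H\Big).\tag{9}$$

The remainder adapts to options the total variance argument of Azar et al. (2013) and Agarwal, Kakade and Yang (2020). For a policy $\mu$ over options, replace the maximum in $U_Q$ by the choice $\mu(s)$. Then $\hat F$ becomes an affine map $\hat F^\mu$ with linear part $\gamma\Pi^\mu$, where $\Pi^\mu$ is substochastic. Let $Q^\mu$ be its fixed point and $U^\mu$ the corresponding continuation value. The matrix $S^\mu=(I-\gamma\Pi^\mu)^{-1}$ is nonnegative, with row sums at most $H$.

Let $\mu^*$ and $\hat\mu$ be greedy for $Q^*$ and $\hat Q$, and put $b=|\hat FQ^*-Q^*|$. For any $\mu$,
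$$Q^\mu-Q^*=S^\mu(\hat F^\mu Q^*-Q^*).$$
Also $\hat F^\mu Q^*\le\hat FQ^*$, with equality for $\mu^*$. Hence
$$-S^{\mu^*}b\le Q^{\mu^*}-Q^*\le\hat Q-Q^*\le S^{\hat\mu}b.$$
From now on $\mu$ ranges over these two policies. Put $\Delta=\max_\mu\|Q^\mu-Q^*\|$, so that $\Delta\le\max_\mu\|S^\mu b\|$. Define
$$v^\mu(s,o)=\sum_a\pi_o(s,a)\,\mathrm{Var}_{\hat P}\big(r+\gamma U^\mu(s',o)\big),$$
with value zero at absorbing states. Since $\|U^\mu-U_{Q^*}\|\le\Delta$, inequality (9) gives
$$b\le C\big(\sqrt{\varepsilon v^\mu}+\sqrt\varepsilon\,\Delta+\varepsilon H\big).$$

We have $(r+\gamma U^\mu)^2\le2H+\gamma(U^\mu)^2$. Jensen's inequality then gives
$$v^\mu\le2H+\gamma\Pi^\mu(Q^\mu)^2-(Q^\mu)^2.$$
So $S^\mu v^\mu\le2H^2$, and $S^\mu\sqrt{v^\mu}\le\sqrt{2H^3}$ by Cauchy–Schwarz. Thus
$$\Delta\le C\big(\sqrt{\varepsilon H^3}+\sqrt\varepsilon H\Delta+\varepsilon H^2\big).$$
For $\varepsilon\le c/H^2$, the middle term is absorbed and the last is at most the first. q.e.d.

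## 5 Lower Bounds

The first bound below shows that $\omega_i$ limits even an agent that knows the tasks. It is a standard two-point argument, parallel to Theorem 1 of Ma et al. (2022). The second shows that the factors $d$ and $H^2$ in Theorem 3(a) are needed together. It hides many independent signs, in the manner of Robins and Ritov (1997).

**Theorem 4.** *Consider one non-absorbing state and one action.*

*(a) Suppose every outcome ends the episode. Fix any distributions $p_j$ and any finite sequence of tasks, and tell the agent both. For every $i$ and every estimator, there are reward laws under which the error in $Q_i^*$ is at least $\omega_i(1)/4$ with probability at least $0.3$.*

*(b) Let $\gamma\ge1/2$, $m\ge1$ and $0<\theta\le1-\gamma$. There are environments and task sequences, with common likelihood ratios, $d=2m+1$ and $\omega_i(d)\le\sqrt7\,\theta$ for a target task $T_i$, with the following property. Every estimator that does not see the active task has, on one of them, error at least*
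$$\tfrac{3}{80}\theta H^2\ \ge\ \tfrac1{71}H^2\omega_i(d)$$
*with probability at least $1/2$. In these sequences the task may change within an episode.*

**Proof:** (a) Let $h$ attain $\omega_i(1)$. Use rewards $\pm1$, with mean $0$ in one environment and mean $h(y)/2$ in the other. The two values differ by $\omega_i(1)/2$. The Kullback–Leibler divergence of the second data law from the first is at most $\langle\Lambda,h^2\rangle/4\le1/4$. By Pinsker's inequality, their total variation distance is below $0.36$. So in one environment the error is at least half the gap with probability at least $0.32$.

(b) The outcomes are a symbol $\emptyset$ and the triples $(k,z,b)$, with $1\le k\le m$ and $z,b\in\{\pm1\}$. Every reward is 1. Triples with $b=1$ end the episode, and all other outcomes return to the state. Given numbers $\eta_k(z)\in[-1,1]$, define $2m+2$ tasks.

- Task $(k,\sigma)$, for $\sigma=\pm1$, emits index $k$, and emits $z=\sigma$ with probability $3/4$.
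- An auxiliary task always emits $\emptyset$.
- The target emits $\emptyset$ with probability $1-\theta$, and otherwise a uniform pair $(k,z)$.

In every task, $b$ has conditional mean $\eta_k(z)$. The likelihood ratios therefore do not depend on $\eta$, and we give the agent the same $L$ in all environments. The first $2m+1$ tasks are linearly independent and the target is a mixture of them, so $d=2m+1$.

The sequence consists of one step of each task $(k,\sigma_k)$, followed by $\lceil m/\theta^2\rceil$ auxiliary steps. Summing over the support of the target,
$$\sum_y\frac{p_i(y)^2}{\Lambda(y)}\le m\Big(\frac\theta{2m}\Big)^2\Big(\frac43+4\Big)+\frac{\theta^2}{m}=\frac{7\theta^2}{3m}.$$
As $d\le3m$, Cauchy–Schwarz gives $\omega_i(d)\le\sqrt7\,\theta$.

Choose the signs $\sigma_k$ independently and uniformly. For $\xi=\pm1$, set $\eta_k(\sigma_k)=\xi/3$ and $\eta_k(-\sigma_k)=-\xi$. Averaged over $\sigma_k$, the probability of observing $(z,b)$ at step $k$ is
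$$\tfrac14\Big[1+b\xi\big(\tfrac34\cdot\tfrac13-\tfrac14\big)\Big]=\tfrac14 .$$
The steps are independent, so the law of the data does not depend on $\xi$.

However, the target terminates with probability $\theta/3$ per step if $\xi=1$, and $2\theta/3$ if $\xi=-1$. Its two values differ by
$$\frac1{1-\gamma+\gamma\theta/3}-\frac1{1-\gamma+2\gamma\theta/3}\ \ge\ \frac3{40}\theta H^2.$$
For one value of $\xi$, the error is at least half this gap with probability at least $1/2$. The same then holds for some fixed choice of signs. q.e.d.

The factor $d$ is needed even if tasks change only between episodes. Let every outcome end the episode, with reward 1 when $b=1$ and 0 otherwise. The same argument gives error at least $\theta/6\ge\omega_i(d)/16$.

## 6 Conclusion

The option values of hidden tasks can be learned without a task distribution, given the likelihood ratios of observed transitions. It is enough that each possible transition of a task keeps occurring somewhere, and with noisy rewards this is also necessary. By (5) and Theorem 4(b), the general error bound for planning is optimal in the worst case, up to logarithmic factors.

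We assumed finite outcomes, discounting and exact ratios, and we proved no rate for the incremental version. Our lower bound needs the factor $d$ only on particular instances, and Tan's asymptotic results suggest that it can often be avoided. Identifying those cases, and allowing approximate ratios, are natural next steps.
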